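\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Defensive forecasting against discontinuous\\second-guessing experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an $\eta$-mixable loss function, defensive forecasting is known to give regret $(\ln K)/\eta$ against $K$ experts whose advice is a continuous function of the learner's prediction. We remove the assumption of continuity. For binary outcomes the same bound holds whenever the advice has no downward jumps. For arbitrary advice it holds after adding an explicit charge for the downward jumps of the expert with whom the learner is compared. Under mild regularity conditions, this charge is the smallest possible for each individual advice function. For a learner who may randomize, we find the exact minimax tail of the regret.
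\end{abstract}

\section{Introduction}

Two methods attain the optimal constant regret in prediction with expert advice: the Aggregating Algorithm \cite{V90,V98} and defensive forecasting, which goes back to Levin \cite{Levin}. (The book \cite{CBL} covers the general area, and \cite{PR} is a recent account of defensive forecasting.) Vovk (\cite{V07}, Theorem 3) showed that, for binary outcomes and an $\eta$-mixable loss function, defensive forecasting guarantees
\begin{equation}\label{eq:old}
 L_N\le L_N^k+\frac{\ln K}{\eta},\qquad k=1,\dots,K,
\end{equation}
where $L_N$ and $L_N^k$ are the total losses of the learner and of expert $k$ after $N$ steps. His experts may \emph{second-guess}: the advice of expert $k$ at step $n$ is a map $\gamma_n^k:[0,1]\to[0,1]$, which is applied to the learner's own prediction. By Watkins's theorem (see the appendix of \cite{V07}), the constant in (\ref{eq:old}) is optimal, even for ordinary experts, when $\eta$ is as large as the loss function permits.

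The maps in \cite{V07} must be continuous. Chernov, Kalnishkan, Zhdanov and Vovk \cite{CKZV} extended the result to finite outcome spaces and to a fixed-point version of the Aggregating Algorithm, again for continuous maps. Continuity also underlies the deterministic strategies for internal regret \cite{SL} and for calibration \cite{KF,FH}. It cannot simply be dropped, because of the example of Oakes and Dawid \cite{Oakes}. The usual remedy is to randomize the prediction and conceal it until the outcome is chosen (see, e.g., \cite{FV,V07b,FP}), which changes the protocol.

This paper keeps the protocol of \cite{V07} and allows all maps. Theorem \ref{thm:general} gives a deterministic strategy with
\begin{equation}\label{eq:new}
 L_N\le L_N^k+\frac{\ln K}{\eta}+\sum_{n=1}^N D_n^k,
\end{equation}
up to an arbitrarily small constant that is needed only for downward jumps at $0$ or $1$. The charge $D_n^k$ depends only on the downward jumps of $\gamma_n^k$ near the learner's actual prediction. Thus (\ref{eq:old}) holds for every expert without downward jumps, whatever the other experts do. A downward jump of size $\delta$ costs at most $\delta(2-\delta)/4$ under quadratic loss (\S\ref{sec:quadratic}) and $\ln(1+\delta)$ under log loss (\S\ref{sec:log}).

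Theorem \ref{thm:converse} is a converse. Take any loss function without corners and any single map that has one-sided limits and is everywhere left- or right-continuous. If the charge for this map is lowered, (\ref{eq:new}) becomes unattainable. It follows that the optimal coefficient of $\ln K$ can be computed for every class of such maps that contains the constants. For quadratic loss this coefficient can take any value in $[1/2,\infty]$.

In \S\ref{sec:random} the learner may randomize, and the minimax probability that the regret ever exceeds $a$ is shown to be exactly $\min\{1,Ke^{-\eta a}\}$, for the largest admissible $\eta$. There the upper bound is a consequence of known results \cite{V07b}, and the contribution is the lower bound. Appendix~\ref{app:lower} contains the proofs of the lower bounds. Appendix~\ref{app:multi} extends (\ref{eq:new}) to finite outcome spaces and shows that the exemption of upward jumps is special to two outcomes.

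The motivating second-guesser in \cite{V07} corrects the learner by a calibration curve. When such curves are fitted by binning or by isotonic regression they are step functions, to which (\ref{eq:old}) did not apply. Corollary~\ref{cor:isotonic} gives a deterministic learner who competes with all nondecreasing corrections at once.

\section{Defensive forecasting}\label{sec:df}

Let $\lambda:\{0,1\}\times[0,1]\to[0,\infty]$ be continuous, and finite on $\{0,1\}\times(0,1)$. For $\eta>0$, $p\in(0,1)$ and $u,l\in[0,1]$ put
\[
 H_\eta(p,u,l):=p\,e^{\eta(\lambda(1,p)-\lambda(1,u))}+(1-p)\,e^{\eta(\lambda(0,p)-\lambda(0,l))}.
\]
We call $\lambda$ a \emph{standard $\eta$-mixable} loss function if
\begin{equation}\label{eq:mix}
 H_\eta(p,g,g)\le1\qquad\text{for all }p\in(0,1),\ g\in[0,1].
\end{equation}
Lemmas 2--4 of \cite{V07} establish this supermartingale inequality for quadratic loss with $\eta=2$, for log loss with $\eta=1$, and for every $\eta$-mixable game in the standard form of that paper.

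By Jensen's inequality, (\ref{eq:mix}) implies that $g=p$ minimizes $p\lambda(1,g)+(1-p)\lambda(0,g)$. Using this at two points $0<p<q<1$ gives
\begin{equation}\label{eq:slope}
 \frac{1-q}{q}\,\Delta\le\lambda(1,p)-\lambda(1,q)\le\frac{1-p}{p}\,\Delta,
 \qquad \Delta:=\lambda(0,q)-\lambda(0,p).
\end{equation}
In particular, $\lambda(0,\cdot)$ is nondecreasing and $\lambda(1,\cdot)$ is nonincreasing. If both are strictly monotone we call $\lambda$ \emph{strict}. Fix a standard $\eta$-mixable $\lambda$ and write $\phi_\omega(p):=e^{-\eta\lambda(\omega,p)}$. In the following protocol each player sees all earlier moves.

\begin{tabbing}
\quad\=\quad\=\kill
\textsc{Prediction with arbitrary second-guessers}\\
\>FOR $n=1,2,\dots$:\\
\>\>Experts choose any maps $\gamma_n^1,\dots,\gamma_n^K:[0,1]\to[0,1]$.\\
\>\>Learner chooses $p_n\in[0,1]$.\\
\>\>Reality chooses $\omega_n\in\{0,1\}$.\\
\>END FOR.
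\end{tabbing}
The losses are $L_N:=\sum_{n\le N}\lambda(\omega_n,p_n)$ and $L_N^k:=\sum_{n\le N}\lambda(\omega_n,\gamma_n^k(p_n))$.

For a map $\gamma$ let
\[
 \gamma^-(p):=\limsup_{q\uparrow p}\gamma(q),\qquad
 \gamma_+(p):=\liminf_{q\downarrow p}\gamma(q),
\]
with $\gamma^-(0):=\gamma(0)$ and $\gamma_+(1):=\gamma(1)$. The \emph{drop} of $\gamma$ at $p\in[0,1]$ is
\[
 \delta(\gamma,p):=\max\{0,\ \gamma^-(p)-\gamma(p),\ \gamma(p)-\gamma_+(p)\}.
\]
Continuous maps and nondecreasing maps have no drops. The \emph{charge} of $\gamma$ at $p\in(0,1)$ is
\begin{equation}\label{eq:charge}
 D_\eta(\gamma,p):=\frac1\eta\ln\max\bigl\{1,\ H_\eta(p,\gamma^-(p),\gamma(p)),\ H_\eta(p,\gamma(p),\gamma_+(p))\bigr\}.
\end{equation}
Informally, the expert is credited with the value on the left of the jump when the outcome is $1$, and with the value on the right when it is $0$. The charge is what must be deducted to restore (\ref{eq:mix}). Since $H_\eta(p,u,l)\le H_\eta(p,l,l)\le1$ for $u\le l$, the charge vanishes wherever there is no drop.

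An \emph{allowance} for $\gamma$ is a lower semicontinuous function $d:[0,1]\to[0,\infty)$ such that $d\ge D_\eta(\gamma,\cdot)$ on $(0,1)$, and $d>0$ at each endpoint where $\gamma$ has a positive drop.

Levin's lemma holds for lower semicontinuous supermartingales (\cite{V07b}, Theorem 1). This does not help here: for a strict loss function, lower semicontinuity of both $\phi_0\circ\gamma$ and $\phi_1\circ\gamma$ means that $\gamma$ is continuous. We use the following replacement. Its proof adapts the supremum argument behind the fixed-point theorem for maps that are continuous but for upward jumps \cite{Tarski,MR}.

\begin{lemma}\label{lem:step}
Let $d^k$ be an allowance for $\gamma^k$, for finitely many $k$, and let the weights $w_k>0$ sum to $1$. Put
\[
 F_\omega(p):=\sum_k w_k\,e^{-\eta d^k(p)}\phi_\omega(\gamma^k(p)).
\]
Then some $p\in[0,1]$ satisfies $F_0(p)\le\phi_0(p)$ and $F_1(p)\le\phi_1(p)$.
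\end{lemma}

\begin{proof}
Call $q$ \emph{low} if $F_1(q)>\phi_1(q)$ and \emph{high} if $F_0(q)>\phi_0(q)$. By monotonicity, $1$ is not low and $0$ is not high. By (\ref{eq:mix}), no point of $(0,1)$ is both low and high. Suppose that every point is low or high. Then $0$ is low and $1$ is high. Let $p$ be the supremum of the low points, so that all $q>p$ are high.

Suppose $0<p<1$ and $p$ is low. Since $\phi_0$ is continuous and nonincreasing and each $d^k$ is lower semicontinuous,
\[
 \phi_0(p)\le\limsup_{q\downarrow p}F_0(q)\le\sum_k w_ke^{-\eta d^k(p)}\phi_0(\gamma^k_+(p)).
\]
Multiply this by $(1-p)/\phi_0(p)$, multiply $\phi_1(p)<F_1(p)$ by $p/\phi_1(p)$, and add. The result is the contradiction
\[
 1<\sum_k w_ke^{-\eta d^k(p)}H_\eta\bigl(p,\gamma^k(p),\gamma^k_+(p)\bigr)\le1 .
\]

Suppose $0<p<1$ and $p$ is not low. Then $\phi_0(p)<F_0(p)$, and low points approach $p$ from the left, so
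\[
 \phi_1(p)\le\limsup_{q\uparrow p}F_1(q)\le\sum_k w_ke^{-\eta d^k(p)}\phi_1\bigl((\gamma^k)^-(p)\bigr).
\]
The same contradiction follows, now with $H_\eta(p,(\gamma^k)^-(p),\gamma^k(p))$.

Suppose $p=0$. For all $q>0$ we have $\phi_0(q)<F_0(q)\le\phi_0(0)\sum_kw_ke^{-\eta d^k(q)}$. As $q\downarrow0$, $\phi_0(q)\to\phi_0(0)>0$, so $d^k(q)\to0$ for every $k$. Hence $d^k(0)=0$, and no $\gamma^k$ has a drop at $0$. Therefore $\liminf_{q\downarrow0}F_1(q)\ge F_1(0)>\phi_1(0)$. All small $q>0$ are then low, which contradicts $p=0$.

Finally, suppose $p=1$, and take low points $q_i\uparrow1$. From $\phi_1(q_i)<\phi_1(1)\sum_kw_ke^{-\eta d^k(q_i)}$ we get $d^k(q_i)\to0$. Hence $d^k(1)=0$, and no $\gamma^k$ has a drop at $1$. Therefore $\liminf_iF_0(q_i)\ge F_0(1)>\phi_0(1)$. For large $i$ the point $q_i\in(0,1)$ is both low and high, which is impossible.
\end{proof}

\begin{lemma}\label{lem:bound}
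If at each step $n$ Learner is given an allowance $d_n^k$ for each $\gamma_n^k$, he can guarantee, for all $N$ and $k$,
\[
 L_N\le L_N^k+\frac{\ln K}{\eta}+\sum_{n=1}^Nd_n^k(p_n).
\]
\end{lemma}

\begin{proof}
Let $W_N:=\sum_k\exp\bigl(-\eta L_N^k-\eta\sum_{n\le N}d_n^k(p_n)\bigr)$. At step $n$ apply Lemma~\ref{lem:step}, using as weights the positive summands of $W_{n-1}$ divided by $W_{n-1}$. (If $W_{n-1}=0$, any $p_n$ will do.) This gives $W_n\le W_{n-1}\phi_{\omega_n}(p_n)$, and so $W_N\le Ke^{-\eta L_N}$. Now bound $W_N$ from below by its $k$th summand.
\end{proof}

From now on $h>0$ is a parameter that Learner may take as small as he likes. For any bounded $f$, the function $p\mapsto\sup_{|q-p|<h}f(q)$ is lower semicontinuous, and this is how we obtain allowances. Write
\[
 \delta_n^k:=\sup_{|q-p_n|<h}\delta(\gamma_n^k,q).
\]

\section{Competing with arbitrary second-guessers: quadratic loss function}\label{sec:quadratic}

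Here $\lambda(\omega,p)=(p-\omega)^2$ and $\eta=2$.

\begin{lemma}\label{lem:quadratic}
If $0<p<1$ and $\delta(\gamma,p)=\delta$, then $D_2(\gamma,p)\le\delta(2-\delta)/4$.
\end{lemma}

\begin{proof}
It is enough to bound $H_2(p,u,l)$ when $0<u-l\le\delta$. Let $g:=(1+l^2-(1-u)^2)/2\in[0,1]$. Then $g^2-l^2$ and $(1-g)^2-(1-u)^2$ are both equal to
\[
 r:=\tfrac14(u-l)(2-u+l)(u+l)(2-u-l)\le\tfrac14\delta(2-\delta).
\]
Hence $H_2(p,u,l)=e^{2r}H_2(p,g,g)\le e^{2r}$.
\end{proof}

\begin{theorem}\label{thm:quadratic}
Under quadratic loss Learner can guarantee, for all $N$ and $k$,
\[
 L_N\le L_N^k+\frac{\ln K}{2}+\sum_{n=1}^N\frac{\delta_n^k(2-\delta_n^k)}{4}.
\]
\end{theorem}

\begin{proof}
The function $\delta(2-\delta)/4$ is continuous and strictly increasing on $[0,1]$. By Lemma~\ref{lem:quadratic}, its composition with $p\mapsto\sup_{|q-p|<h}\delta(\gamma_n^k,q)$ is an allowance for $\gamma_n^k$. Apply Lemma~\ref{lem:bound}.
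\end{proof}

The value $\delta(2-\delta)/4$ cannot be lowered for any $\delta$. To see this, let all experts and Reality always play
\begin{equation}\label{eq:oakes}
 (\gamma(p),\omega):=\begin{cases}((1+\delta)/2,\ 1)&\text{if }p\le1/2,\\ ((1-\delta)/2,\ 0)&\text{if }p>1/2.\end{cases}
\end{equation}
The regret then grows by at least $\frac14-\frac14(1-\delta)^2=\frac14\delta(2-\delta)$ at each step.

For the next statement we borrow the covering argument that Kot{\l}owski, Koolen and Malek \cite{KKM} used for isotonic regression on a design known in advance. Here the design consists of Learner's own predictions.

\begin{corollary}\label{cor:isotonic}
For each horizon $N\ge2$, a deterministic Learner can guarantee
\[
 L_N\le\min_g\sum_{n=1}^N(g(p_n)-\omega_n)^2+O\bigl(N^{1/3}\ln^{2/3}N\bigr),
\]
where $g$ ranges over all nondecreasing maps of $[0,1]$ to itself.
\end{corollary}

\begin{proof}
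Let $r(q):=\lfloor Nq\rfloor/N$. Take as experts the maps $g\circ r$, where $g$ is a nondecreasing map from $\{0,1/N,\dots,1\}$ to $\{0,1/m,\dots,1\}$. There are at most $(N+2)^m$ of them, and they have no drops. When the strategy of Theorem~\ref{thm:quadratic} proposes $q_n$, announce $p_n:=r(q_n)$. This adds at most $2$ to the total loss, and expert $g\circ r$ has predicted $g(p_n)$.

On each of its level sets, the best nondecreasing fit to the pairs $(p_n,\omega_n)$ equals the mean outcome. Rounding it to the nearest multiple of $1/m$ therefore adds at most $N/(4m^2)$ to its loss. The regret is at most $\frac m2\ln(N+2)+N/(4m^2)+2$. Take $m:=\lceil(N/\ln N)^{1/3}\rceil$.
\end{proof}

\section{Competing with arbitrary second-guessers: log loss function}\label{sec:log}

Now $\lambda(1,p)=-\ln p$, $\lambda(0,p)=-\ln(1-p)$ and $\eta=1$.

\begin{theorem}\label{thm:log}
Under log loss Learner can guarantee, for all $N$ and $k$,
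\[
 L_N\le L_N^k+\ln K+\sum_{n=1}^N\ln(1+\delta_n^k).
\]
\end{theorem}

\begin{proof}
We have $H_1(p,u,l)=1+u-l$, so $D_1(\gamma,p)=\ln(1+\delta(\gamma,p))$. Apply Lemma~\ref{lem:bound} to the allowances $p\mapsto\sup_{|q-p|<h}\ln(1+\delta(\gamma_n^k,q))$.
\end{proof}

The play (\ref{eq:oakes}) now gives regret at least $\ln(1+\delta)$ per step, so this value cannot be lowered either.

\section{Competing with arbitrary second-guessers: perfectly mixable loss functions}\label{sec:general}

In general the cost of a drop depends on its position as well as its size, and it may be zero. Put
\[
 D_n^k:=\sup\{D_\eta(\gamma_n^k,q):\ 0<q<1,\ |q-p_n|<h\}.
\]

\begin{theorem}\label{thm:general}
Let $\lambda$ be a standard $\eta$-mixable loss function and let $\epsilon>0$. Learner has a strategy that guarantees, for all $N$ and $k$,
\begin{equation}\label{eq:general}
 L_N\le L_N^k+\frac{\ln K}{\eta}+\sum_{n=1}^ND_n^k+\epsilon.
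\end{equation}
The term $\epsilon$ can be omitted for every expert whose maps have no drops at $0$ or $1$. In particular, (\ref{eq:old}) holds for every expert whose maps have no drops.
\end{theorem}

\begin{proof}
By (\ref{eq:mix}), each of the two terms of $H_\eta$ is at most $1$, so the charges are bounded. Let $d_n^k(p)$ be the supremum of $D_\eta(\gamma_n^k,q)$ over $q\in(0,1)$ with $|q-p|<h$. Add the constant $\epsilon2^{-n}$ if $\gamma_n^k$ has a drop at $0$ or $1$. This is an allowance, and Lemma~\ref{lem:bound} applies.
\end{proof}

The term $\epsilon$ cannot always be omitted. Under quadratic loss, the map with $\gamma(0)=1$ and $\gamma(p)=0$ for $p>0$ has zero charge, yet Reality can force positive regret against it.

Call $\gamma$ \emph{regular} if, at each $p\in(0,1)$, the limits $\gamma(p-)$ and $\gamma(p+)$ exist and $\gamma(p)$ equals one of them. For such maps (\ref{eq:charge}) reads
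\begin{equation}\label{eq:regular}
 D_\eta(\gamma,p)=\frac1\eta\ln\max\bigl\{1,H_\eta(p,\gamma(p-),\gamma(p+))\bigr\}.
\end{equation}

\begin{theorem}\label{thm:converse}
Let $\lambda$ be a strict standard $\eta$-mixable loss function, let $\gamma$ be regular, and let $d:[0,1]\to[0,\infty)$ be continuous. Suppose $d(p_0)<D_\eta(\gamma,p_0)$ for some $p_0\in(0,1)$. Then there is $\theta>0$ such that, for all sufficiently large $K$, Reality and $K$ experts who use only $\gamma$ and one constant map can force
\begin{equation}\label{eq:converse}
 L_N>L_N^k+(1+\theta)\frac{\ln K}{\eta}+\sum_{n\le N:\ \gamma_n^k=\gamma}d(p_n)
\end{equation}
for some $N$ and $k$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Together with Lemma~\ref{lem:bound}, it gives a characterization. Let $\gamma$ be regular with no drops at the endpoints, and let ordinary experts be permitted to use $\gamma$ at a continuous price $d$. Then the regret $(\ln K)/\eta$ remains attainable for all $K$ if and only if $d\ge D_\eta(\gamma,\cdot)$ on $(0,1)$.

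We can also ask what is attainable with no charges at all. For a class $\mathcal F$ of maps, let $a_K(\mathcal F)$ be the infimum of those $a$ for which Learner can guarantee $L_N\le L_N^k+a$, for all $N$ and $k$, against $K$ experts restricted to $\mathcal F$. Let
\[
 \eta(\mathcal F):=\sup\bigl\{\kappa>0:\ H_\kappa(p,\gamma(p-),\gamma(p+))\le1\text{ for all }\gamma\in\mathcal F,\ p\in(0,1)\bigr\}.
\]
We use the conventions $\inf\emptyset=\infty$, $\sup\emptyset=0$ and $1/0=\infty$.

\begin{corollary}\label{cor:class}
Let $\lambda$ be strict, and let $\mathcal F$ be a class of regular maps that contains all constant maps. Then
\[
 \lim_{K\to\infty}\frac{a_K(\mathcal F)}{\ln K}=\sup_{K\ge2}\frac{a_K(\mathcal F)}{\ln K}=\frac1{\eta(\mathcal F)}.
\]
\end{corollary}

This too is proved in Appendix~\ref{app:lower}. As an example, take quadratic loss, and let $\mathcal F$ consist of the constants and the single map equal to $1$ on $[0,1/2]$ and to $l<1$ on $(1/2,1]$. Then $\eta(\mathcal F)$ is the supremum of those $\kappa\in(0,2]$ for which $1+e^{-\kappa l^2}\le2e^{-\kappa/4}$. Put $l_0:=\bigl(-\frac12\ln(2e^{-1/2}-1)\bigr)^{1/2}\approx0.879$. For $l\ge l_0$ the coefficient of $\ln K$ is $1/2$, as for ordinary experts. As $l$ decreases from $l_0$ to $1/\sqrt2$, it runs through all values from $1/2$ to $\infty$.

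\section{Competing with arbitrary second-guessers: randomized predictions}\label{sec:random}

In this section Reality has to move before the prediction is drawn.

\begin{tabbing}
\quad\=\quad\=\kill
\textsc{Randomized prediction with arbitrary second-guessers}\\
\>FOR $n=1,2,\dots$:\\
\>\>Experts choose any maps $\gamma_n^1,\dots,\gamma_n^K:[0,1]\to[0,1]$.\\
\>\>Learner chooses a finitely supported distribution $P_n$ on $[0,1]$.\\
\>\>Reality chooses $\omega_n\in\{0,1\}$.\\
\>\>The prediction $p_n$ is drawn from $P_n$.\\
\>END FOR.
\end{tabbing}
The losses are defined as before. For a strict $\lambda$ let $\eta^*$ be the largest $\eta$ satisfying (\ref{eq:mix}). It exists because $H_\eta$ is continuous in $\eta$, and $H_\eta(p,g,g)\to\infty$ as $\eta\to\infty$ for $g\ne p$. It equals $2$ for quadratic loss and $1$ for log loss.

\begin{theorem}\label{thm:random}
Let $\lambda$ be strict and standard $\eta$-mixable for some $\eta>0$. For all $K\ge1$ and $a\ge0$,
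\[
 \inf\,\sup\ \mathbb P\bigl(L_N>L_N^k+a\text{ for some }N,k\bigr)=\min\bigl\{1,Ke^{-\eta^*a}\bigr\}.
\]
The infimum is over Learner's strategies, and the supremum is over the possibly randomized strategies of the experts and Reality.
\end{theorem}

\begin{proof}
The inequality $\ge$ is proved in Appendix~\ref{app:lower}. For $\le$ we repeat the standard argument of randomized defensive forecasting \cite{V07b}. Take $\eta:=\eta^*$ and $S_N:=\sum_k\exp(\eta(L_N-L_N^k))$. At step $n$ let $S(\omega,q)$ be the value that $S_n$ takes if $\omega_n=\omega$ and $p_n=q\in(0,1)$. By (\ref{eq:mix}), $qS(1,q)+(1-q)S(0,q)\le S_{n-1}$.

Given $\pi\in[0,1]$ and an integer $m\ge1$, the point $q:=(\lfloor m\pi\rfloor+1)/(m+2)$ lies in $(0,1)$ and satisfies $\pi\le(1+2/m)q$ and $1-\pi\le(1+2/m)(1-q)$. By von Neumann's minimax theorem, some distribution $P_n$ on these finitely many points has $\int S(\omega,q)\,P_n(dq)\le(1+2/m)S_{n-1}$ for both $\omega$. Use $m=m_n$ with $\prod_n(1+2/m_n)\le1+\epsilon$. Ville's inequality for nonnegative supermartingales then gives $\mathbb P(\sup_NS_N\ge e^{\eta a})\le(1+\epsilon)Ke^{-\eta a}$.
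\end{proof}

The worst-case tail is thus that of $(\ln K)/\eta^*$ plus an exponential random variable with mean $1/\eta^*$.

\appendix

\section{Appendix: lower bounds}\label{app:lower}

In this appendix $\kappa>0$ is arbitrary and $\phi_\omega(p):=e^{-\kappa\lambda(\omega,p)}$. The first lemma turns a failure at one step into a lower bound on the regret. The idea of realizing a bad mixture by a large population of experts comes from \cite{V98}. The lemma holds for any outcome space.

\begin{lemma}\label{lem:amplify}
Let $c$ and $\gamma$ be maps, $d\ge0$ a function, $M\ge2$ an integer and $\rho>1$. Suppose that for every $p$ there is $\omega$ with
\begin{equation}\label{eq:bad}
 \Bigl(1-\frac1M\Bigr)\phi_\omega(c(p))+\frac1M\,e^{-\kappa d(p)}\phi_\omega(\gamma(p))>\rho\,\phi_\omega(p).
\end{equation}
Let each expert use $c$ or $\gamma$ at each step, with $d(p_n)$ added to his loss when he uses $\gamma$. Then there is $\theta>0$ such that, for all large $K$, the experts and Reality can make Learner's loss exceed the loss of some expert by more than $(1+\theta)(\ln K)/\kappa$.
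\end{lemma}

\begin{proof}
Choose $m$ with $\rho^m\ge2e(1+m\ln M)$, and put $Q:=M^m$ and $2\theta:=1/\ln(2Q)$. Reality always answers $p_n$ with an outcome satisfying (\ref{eq:bad}). Play proceeds in blocks of $m$ steps. We maintain a set of surviving experts, initially all $K$, whose losses are finite.

If there are $S\ge Q$ survivors, form from them $Q$ groups of $\lfloor S/Q\rfloor$ experts, labelled by the words in $\{1,\dots,M\}^m$. At step $i$ of the block a group uses $\gamma$ if the $i$th letter of its word is $1$. All other experts use $c$. The average over the groups of $\exp(-\kappa\cdot\text{loss in the block})$ is the product of the $m$ left-hand sides of (\ref{eq:bad}). This product is positive, so some group has finite loss. If Learner's loss is infinite we are done.

Otherwise let $z_1\ge\dots\ge z_Q$ be the values of $\exp(\kappa\cdot\text{regret in the block})$ for the $Q$ groups. Then
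\[
 \sum_{j=1}^Qz_j>Q\rho^m\ge2eQ\sum_{j=1}^Q\frac1j,
\]
so $z_j>2eQ/j$ for some $j$. Keep as survivors the $S':=j\lfloor S/Q\rfloor$ members of the first $j$ groups. Since $1\le S/S'\le2Q/j\le2Q$, the regret against each of them has grown in this block by more than
\[
 \frac1\kappa\Bigl(1+\ln\frac S{S'}\Bigr)\ge\frac{1+2\theta}{\kappa}\ln\frac S{S'}.
\]
If the blocks go on for ever, the regret is unbounded. If they stop, between $1$ and $Q-1$ survivors remain. The regret against each is then at least $(1+2\theta)\kappa^{-1}\ln(K/Q)$, which is enough for large $K$.
\end{proof}

\begin{lemma}\label{lem:companion}
Let $\lambda$ be strict, $\gamma$ regular and $d\ge0$ continuous. If $H_\kappa(p_0,\gamma(p_0-),\gamma(p_0+))>e^{\kappa d(p_0)}$ for some $p_0\in(0,1)$, then the hypothesis of Lemma~\ref{lem:amplify} holds for some $M$, $\rho$ and a constant map $c$.
\end{lemma}

\begin{proof}
Put $x(p):=\phi_1(p)/\phi_1(p_0)$ and $y(p):=\phi_0(p)/\phi_0(p_0)$. These functions are continuous, $x$ is strictly increasing, and $y$ is strictly decreasing. By (\ref{eq:slope}),
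\begin{equation}\label{eq:tangent}
 \frac{y(p)-1}{x(p)-1}\to-\frac{p_0}{1-p_0}\qquad(p\to p_0).
\end{equation}
Let $X(p):=e^{-\kappa d(p)}x(\gamma(p))$ and $Y(p):=e^{-\kappa d(p)}y(\gamma(p))$. By assumption, $p_0X(p_0-)+(1-p_0)Y(p_0+)=1+3\tau$ with $\tau>0$. The numbers $\alpha:=X(p_0-)-1-3\tau$ and $\beta:=Y(p_0+)-1-3\tau$ satisfy $p_0\alpha+(1-p_0)\beta=0$. Fix a small $r>0$ such that $X\ge1+\alpha+2\tau$ on $(p_0-r,p_0)$ and $Y\ge1+\beta+2\tau$ on $(p_0,p_0+r)$.

For small $\epsilon=1/M$ define $c$ by $x(c)=1-\epsilon\alpha$. Then $y(c)=1-\epsilon\beta+o(\epsilon)$ by (\ref{eq:tangent}). The following inequalities hold once $\epsilon$ is small enough. For $p\in(p_0-r,p_0)$, and also for $p=p_0$ if $\gamma(p_0)=\gamma(p_0-)$,
\[
 (1-\epsilon)x(c)+\epsilon X(p)\ge1+2\epsilon\tau+o(\epsilon)>(1+\epsilon\tau)x(p),
\]
because $x(p)\le1$. For $p\le p_0-r$,
\[
 (1-\epsilon)x(c)>(1+\epsilon\tau)x(p_0-r)\ge(1+\epsilon\tau)x(p),
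\]
because $x(p_0-r)<1$. At all these points (\ref{eq:bad}) holds with $\omega=1$ and $\rho:=1+\epsilon\tau$. The same estimates for $y$, $Y$ and $\beta$ give (\ref{eq:bad}) with $\omega=0$ for $p>p_0$, and for $p=p_0$ if $\gamma(p_0)=\gamma(p_0+)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
By (\ref{eq:regular}) and $d\ge0$, Lemma~\ref{lem:companion} applies with $\kappa:=\eta$. Now use Lemma~\ref{lem:amplify}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:class}]
Since $\mathcal F$ contains the constants, $\eta(\mathcal F)\le\eta^*<\infty$. If $\eta(\mathcal F)>0$, the supremum defining it is attained, by continuity in $\kappa$. Then (\ref{eq:mix}) holds with $\eta:=\eta(\mathcal F)$, and all maps in $\mathcal F$ have zero charge. Theorem~\ref{thm:general} gives $a_K(\mathcal F)\le(\ln K)/\eta(\mathcal F)$. For each $\kappa>\eta(\mathcal F)$, Lemmas \ref{lem:companion} and \ref{lem:amplify} apply to some $\gamma\in\mathcal F$ with $d=0$. They give $a_K(\mathcal F)\ge(\ln K)/\kappa$ for all large $K$.
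\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:random}]
Fix $\kappa>\eta^*$ and $\epsilon\in(0,1)$. Reality will toss a coin with a fixed bias $\pi$. The experts will gamble when the prediction is close to $\pi$, and will collect a slow, nearly certain gain when it is not.

\emph{Choice of $\pi$.} Define $f$ by $f(\phi_1(p))=\phi_0(p)$ for $0<p<1$. By (\ref{eq:tangent}), $f$ is differentiable, and its tangent at $\phi_1(p)$ consists of the points $(X,Y)$ with $pX/\phi_1(p)+(1-p)Y/\phi_0(p)=1$. Since $\kappa>\eta^*$, we have $H_\kappa(p,g,g)>1$ for some $p$ and $g$, and by continuity we may take $g\in(0,1)$. The graph of $f$ therefore rises above one of its tangents, and $f$ is not concave.

Take a chord that lies strictly above the graph somewhere. The difference between $f$ and the chord has its minimum at an interior point $\phi_1(\pi)$, and near this point the graph lies on or above its tangent. Hence there is $s_0\in(0,1)$ such that, for every $|s|\le s_0$, some $g(s)\in(0,1)$ satisfies
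\begin{equation}\label{eq:bet}
 e^{\kappa(\lambda(\omega,\pi)-\lambda(\omega,g(s)))}\ge1+s(\omega-\pi),\qquad\omega=0,1.
\end{equation}

\emph{The gambles.} Let $B:=\max\{K,e^{\kappa(a+3\epsilon)}\}$, and let $\xi_1,\xi_2,\dots$ be independent Bernoulli variables with mean $\pi$. Start with capitals $C_0^k:=1$ for $k=1,\dots,K$ and $C_0^0:=B-K$. At time $i$ let $v_i$ be the second largest of the current capitals. Add $s_0v_i(\xi_i-\pi)$ to the largest capital and subtract it from the second largest, breaking ties by index.

The capitals are nonnegative martingales with sum $B$. Each has the form $C_i^k=C_{i-1}^k(1+s_i^k(\xi_i-\pi))$, where $s_i^k$ is predictable and $|s_i^k|\le s_0$. They converge almost surely, and this forces $v_i\to0$ because $|\xi_i-\pi|\ge\min\{\pi,1-\pi\}$. So one capital tends to $B$ and the others to $0$. Taking expectations shows that capital $k$ is the one with probability $C_0^k/B$. We can therefore fix $T$ such that
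\begin{equation}\label{eq:win}
 \mathbb P\Bigl(\max_{1\le k\le K}C_T^k>e^{\kappa(a+2\epsilon)}\Bigr)\ge\frac KB-\epsilon.
\end{equation}

\emph{Predictions away from $\pi$.} Choose $J:=[\pi-2r,\pi+2r]\subset(0,1)$, with $r>0$, such that $|\lambda(\omega,p)-\lambda(\omega,\pi)|\le\epsilon/T$ for $p\in J$ and both $\omega$. Put $\theta:=\epsilon^{-1}\ln(1/\epsilon)$. We claim that there are $\psi:[0,1]\setminus J\to(0,1)$ and $\sigma\in(0,1)$ with
\begin{equation}\label{eq:pin}
 \pi e^{-\theta(\lambda(1,p)-\lambda(1,\psi(p)))}+(1-\pi)e^{-\theta(\lambda(0,p)-\lambda(0,\psi(p)))}\le\sigma
 \qquad(p\notin J).
\end{equation}
By symmetry it is enough to treat $p>\pi+2r$. Let $b:=(1-\pi-r)/(\pi+r)$. Since $\pi b<1-\pi$, there is a positive $\tau\le\lambda(0,\pi+2r)-\lambda(0,\pi+r)$ with $\pi e^{\theta b\tau}+(1-\pi)e^{-\theta\tau}<1$. If $\lambda(0,p)<\infty$, define $\psi(p)\in[\pi+r,p)$ by $\lambda(0,p)-\lambda(0,\psi(p))=\tau$. Then $\lambda(1,\psi(p))-\lambda(1,p)\le b\tau$ by (\ref{eq:slope}), extended by continuity when $p=1$. If $\lambda(0,p)=\infty$, then $p=1$, and we take $\psi(1)<1$ close enough to $1$ for the same inequality to hold. This proves (\ref{eq:pin}).

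\emph{The strategy.} Reality draws the $\omega_n$ independently with mean $\pi$. Call step $n$ \emph{active} if $p_n\in J$, and \emph{idle} otherwise. Given the past, $\omega_n$ is independent of $p_n$. The outcomes at the first $T$ active steps, completed by fresh tosses if there are fewer, can thus serve as $\xi_1,\dots,\xi_T$. After $i-1<T$ active steps, expert $k$ announces the map equal to $g(s_i^k)$ on $J$ and to $\psi$ off $J$. We stop after the $T$th active step.

Let $I_N$ be the number of idle steps up to time $N$, and let $R_N$ be the regret accumulated at those steps, which is the same for all experts. By (\ref{eq:pin}), $e^{-\theta R_N}\sigma^{-I_N}$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\epsilon$ it stays below $1/\epsilon$, that is,
\begin{equation}\label{eq:idle}
 R_N>-\epsilon+\theta^{-1}I_N\ln(1/\sigma)\qquad\text{for all }N.
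\end{equation}

Suppose that (\ref{eq:idle}) and the event in (\ref{eq:win}) both hold. If there are fewer than $T$ active steps, then $R_N\to\infty$ and the regret is unbounded. Otherwise, by (\ref{eq:bet}) and the choice of $J$, the regret against some expert after the $T$th active step exceeds $(a+2\epsilon)-\epsilon-\epsilon=a$. Whatever Learner does, the regret therefore exceeds $a$ with probability at least $K/B-2\epsilon$. Let $\epsilon\downarrow0$ and $\kappa\downarrow\eta^*$.
\end{proof}

\section{Appendix: more than two outcomes}\label{app:multi}

Let the outcomes form a finite set $\Omega$, let predictions be points of the simplex $\mathcal P$ of distributions on $\Omega$, and let the experts choose arbitrary maps $\mathcal P\to\mathcal P$. Assume that $\lambda:\Omega\times\mathcal P\to[0,\infty]$ is continuous and is finite in the interior of $\mathcal P$. With $\phi_\omega:=e^{-\eta\lambda(\omega,\cdot)}$, assume also the supermartingale condition of \cite{CKZV}: $\sum_\omega p_\omega\phi_\omega(g)/\phi_\omega(p)\le1$ for all interior $p$ and all $g$. For interior $p$ put
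\[
 \Phi_\omega(\gamma,p):=\lim_{r\downarrow0}\sup_{\|q-p\|<r}\phi_\omega(\gamma(q)),\qquad
 D_\eta(\gamma,p):=\frac1\eta\ln\max\Bigl\{1,\sum_\omega p_\omega\frac{\Phi_\omega(\gamma,p)}{\phi_\omega(p)}\Bigr\}.
\]
This charge vanishes where $\gamma$ is continuous, but it ignores the direction of a jump. Let $D_n^k$ be the supremum of $D_\eta(\gamma_n^k,q)$ over interior $q$ with $\|q-p_n\|<h$.

\begin{theorem}\label{thm:multi}
(a) For every $\epsilon>0$, Learner can guarantee (\ref{eq:general}) for all $N$ and $k$.

(b) Let $|\Omega|\ge3$, $\lambda(\omega,p)=-\ln p_\omega$ and $\eta=1$. Let $p^*$ be an interior point and $\nu$ a nonzero vector in $V:=\{v\in\mathbb R^\Omega:\sum_\omega v_\omega=0\}$. Suppose that, as $p\to p^*$, $\gamma(p)$ tends to $u=\gamma(p^*)$ on the side $\nu\cdot(p-p^*)\le0$ and to $l$ on the other side. If $d\ge0$ is continuous and $d(p^*)<D_1(\gamma,p^*)$, then the conclusion of Theorem~\ref{thm:converse} holds, with a continuous map in place of the constant one.
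\end{theorem}

\begin{proof}
(a) Proceed as in Lemma~\ref{lem:bound}, with $d^k(p)$ the supremum of $D_\eta(\gamma^k,q)$ over interior $q$ with $\|q-p\|<h$. Fix $\sigma\in(0,1)$. For $\pi\in\mathcal P$ let $p=p(\pi)$ have coordinates $(1-\sigma)\pi_\omega+\sigma/|\Omega|$, and put
\[
 G_\omega(\pi):=\sum_kw_ke^{-\eta d^k(p)}\,\Phi_\omega(\gamma^k,p)/\phi_\omega(p).
\]
These functions are nonnegative and upper semicontinuous, and $\sum_\omega\pi_\omega G_\omega(\pi)\le(1-\sigma)^{-1}$. So each face of $\mathcal P$ is covered by the open sets $U_\omega:=\{G_\omega<(1-\sigma)^{-2}\}$ indexed by its vertices. By compactness the same is true, for small $t>0$, of the closed sets of points at distance at least $t$ from $\mathcal P\setminus U_\omega$. By the Knaster--Kuratowski--Mazurkiewicz theorem, closed sets with this covering property have a common point $\pi$.

Predicting $p_n:=p(\pi)$ gives $W_n\le(1-\sigma)^{-2}W_{n-1}\phi_{\omega_n}(p_n)$. Use $\sigma=\sigma_n$ with $\prod_n(1-\sigma_n)^{-2}\le e^{\eta\epsilon}$.

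(b) Here $D_1(\gamma,p^*)=\ln\sum_\omega\max\{u_\omega,l_\omega\}$. Put $t(p):=p-e^{-d(p)}\gamma(p)$, and let $t^u$ and $t^l$ be its two limits at $p^*$. The assumption on $d$ says that $\sum_\omega\min\{t^u_\omega,t^l_\omega\}<0$. For small $\tau>0$, the nonempty compact convex sets
\[
 A^u:=\{v\in V:v_\omega\le t^u_\omega+2\tau\ \ \forall\omega\},\qquad
 A^l:=\{v\in V:v_\omega\le t^l_\omega+2\tau\ \ \forall\omega\}
\]
are therefore disjoint. Choose $\mu,v^*\in V$ with $\mu\cdot(v-v^*)>0$ on $A^u$ and $\mu\cdot(v-v^*)<0$ on $A^l$. Choose $r_0>0$ such that the closed ball of radius $2r_0$ about $p^*$ lies in the interior of $\mathcal P$, and such that for $\|p-p^*\|\le r_0$ each coordinate of $t(p)$ is within $\tau$ of its limit on that side.

Take an invertible linear map $T$ of $V$ with $\mu\cdot Tz=\nu\cdot z$ for all $z$. Since $\dim V\ge2$, we can compose $T$ with a reflection that fixes $\nu$, and so arrange that $\det(-T)>0$. There is then a continuous path $T_r$ of invertible maps with $T_r=T$ for $r\le r_0$ and $T_r=-I$ for $r\ge2r_0$. For large $\Lambda$ put
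\[
 s(p):=v^*+\Lambda\,T_{\|p-p^*\|}(p-p^*).
\]

For every $p$ there is $\omega$ with $s_\omega(p)>t_\omega(p)+\tau$. Indeed, if $\|p-p^*\|\le r_0$, then $\mu\cdot(s(p)-v^*)=\Lambda\,\nu\cdot(p-p^*)$, so $s(p)\notin A^u$ on the side of $u$ and $s(p)\notin A^l$ on the side of $l$. If $\|p-p^*\|>r_0$, then $s(p)\in V$ has a large norm, and hence a coordinate exceeding $1+\tau$, whereas all coordinates of $t(p)$ are at most $1$.

Let $\epsilon=1/M$ and $c(p):=p+\epsilon s(p)/(1-\epsilon)$. For $\|p-p^*\|\ge2r_0$, the vector $s(p)$ points from $p$ to $p^*+v^*/\Lambda$, which lies in $\mathcal P$ for large $\Lambda$. Hence $c$ is a continuous map of $\mathcal P$ to itself for small $\epsilon$. For the $\omega$ found above,
\[
 (1-\epsilon)c_\omega(p)+\epsilon e^{-d(p)}\gamma_\omega(p)=p_\omega+\epsilon\bigl(s_\omega(p)-t_\omega(p)\bigr)>(1+\epsilon\tau)p_\omega.
\]
This is (\ref{eq:bad}) with $\kappa=1$, and Lemma~\ref{lem:amplify} completes the proof.
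\end{proof}

We have not determined the smallest possible charge for more complicated discontinuities when $|\Omega|\ge3$, or for maps that are not regular when $|\Omega|=2$.

\end{document}
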